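\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eseq}{\epsilon_{\mathrm{seq}}}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{On the Round Complexity of Bandit and\\ Derivative-Free Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shamir (2013) showed that a strongly convex quadratic in $d$ variables can be minimized to error $\Theta(d^2/T)$ from $T$ noisy function values, by an algorithm which sees each answer before choosing the next query. We determine how much of this adaptivity can be removed. Suppose the queries must be made in $R$ rounds. For convex quadratics on the unit ball and any $T\geq d^3$, we prove that the minimax error is $\sqrt{d^2/T}+R^{-2}\sqrt{d^3/T}$, up to a factor $\Ocal(\sqrt{\log d})$. Thus, about $d^{1/4}$ rounds are necessary and sufficient to match a sequential algorithm. This holds however large $T$ is, although the model is linear in its $\Ocal(d^2)$ unknowns. For $\lambda$-strongly convex quadratics, the fast rate $d^2/(\lambda T)$ takes about $1+(d^3/(\lambda^2T))^{1/4}$ rounds. In the bandit setting, rounds turn out to be less useful: for $\log\log T\lesssim R\leq d^{1/4}$ and $d^4\leq T\leq e^d$, the minimax average regret is $R^{-1}\sqrt{d^3/T}$, up to the same factor. The lower bounds follow from an exact integration-by-parts identity for the posterior of a Wishart matrix.
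\end{abstract}

\section{Introduction}

How many times must we stop and look at the data, in order to minimize a quadratic function from noisy evaluations?

The question matters whenever evaluations are slow but can be run side by side. In statistics, response surface methodology \cite{BW51} proceeds in this way, fitting low-degree models to a few batches of experiments. In the learning community, the same constraint is studied under the name of batched bandits.

When adaptivity is unlimited, the complexity of the problem is known. Shamir \cite{Sh13} proved that the optimization error for strongly convex quadratics is $\Theta(d^2/T)$, where $d$ is the dimension and $T$ is the number of queries, while the average regret is $\Theta(\sqrt{d^2/T})$. The number of queries in his algorithm therefore cannot be improved. However, that algorithm uses about $T$ rounds, and there are good reasons to expect that a handful would do. Without noise, one round of $\Ocal(d^2)$ queries identifies a quadratic. With noise, the problem is a linear bandit in the coefficients, and $\Ocal(\log\log T)$ rounds give near-minimax regret for multi-armed and linear bandits \cite{Pe16,Gao19,RYZ21}. Moreover, Yu et al.\ \cite{Yu23} showed that for any fixed Hessian, a Hessian estimate followed by two Newton-type steps is optimal up to constants as $T\to\infty$.

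Existing lower bounds do not rule out such an improvement. The classical bounds for highly parallel convex optimization \cite{Ne94,BS18,DG20} use functions which are far from quadratic. The bounds for quadratics with gradient or matrix-vector queries \cite{Br20,DEM26}, including those for batches \cite{No26}, allow fewer than $d$ queries in total. Dorn et al.\ \cite{Do26} characterize the total number of exact function values needed, which is never more than $\Ocal(d^2)$. For noisy linear measurements of a matrix, Kacham and Woodruff \cite{KW23} prove a nearly logarithmic bound on the number of rounds, for the different task of low-rank recovery. Loginov et al.\ \cite{Lo26} study queries and rounds for nonparametric classes of highly smooth functions. Finally, Rajaraman and Han \cite{RH26} use a hidden matrix, which is costly to learn, to prove sequential lower bounds for non-quadratic convex functions. We know of no earlier polynomial lower bound on the number of rounds for quadratics which holds once the queries outnumber the coefficients.

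We prove such a bound, and show that it is essentially tight. Our contributions are the following (see Table~\ref{table:results}):
\begin{itemize}
\item For convex quadratics and $T\geq d^3$, the optimization error attainable in $R$ rounds is $\tilde\Theta(\sqrt{d^2/T}+R^{-2}\sqrt{d^3/T})$. Matching a sequential algorithm takes $\tilde\Theta(d^{1/4})$ rounds. With polylogarithmically many rounds, the number of queries must grow cubically in $d$ rather than quadratically.
\item We extend the bounds to $\lambda$-strongly convex quadratics and all $T\geq d^2$. They show that the best use of $R$ rounds is essentially to estimate the Hessian once, and then run a preconditioned accelerated gradient method.
\item The average regret attainable in $R\leq d^{1/4}$ rounds is $\tilde\Theta(R^{-1}\sqrt{d^3/T})$. Shamir's gap between bandit and derivative-free optimization concerns the dependence on $T$. Here the two settings have the same dependence on $T$ and $d$, and differ by a factor of $R$.
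\end{itemize}

Our upper and lower bounds do not match exactly, since the latter have $T\log d$ where the former have $T$. The notation $\tilde\Theta$ hides powers of $\log d$ only. The lower bounds hold on the unit ball, with standard Gaussian noise and a minimizer far from the boundary, so they apply within the setting of \cite{Sh13}.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:error} treats the optimization error and develops the main technique, which Section~\ref{sec:regret} applies to regret. Section~\ref{sec:discussion} lists some open questions. The remaining proofs are in Appendix~\ref{sec:proofs}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Problem} & \textbf{Rate with $R$ rounds} & \textbf{Rounds needed}\\
\hline\hline
Error, convex & $\sqrt{\frac{d^2}{T}}+\frac{1}{R^2}\sqrt{\frac{d^3}{T}}$ & $d^{1/4}$\\
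\hline
Error, $\lambda$-str.\ convex, $\lambda\geq\sqrt{d^2/T}$ & Theorems \ref{thm:up} and \ref{thm:low} & $1+\big(\frac{d^3}{\lambda^2T}\big)^{1/4}$\\
\hline
Average regret, convex & $\frac1R\sqrt{\frac{d^3}{T}}$ & at least $d^{1/4}$\\
\hline
\end{tabular}
\caption{Results for quadratic functions, ignoring constants and powers of $\log d$. The last column is the number of rounds needed to match the best sequential algorithm. The first two rows assume $T\geq d^3$. The range of the third is given in Theorem~\ref{thm:regret}.}
\label{table:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{x}_H^2=x^\top Hx$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Throughout, $d$ exceeds a sufficiently large absolute constant, and $T\geq d^2$.

For $\lambda\in[0,1]$, let $\Qcal_\lambda$ be the class of functions
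\[
F(w)=\tfrac12w^\top Aw-b^\top w+F(0),\qquad \lambda I\preceq A\preceq I,
\]
which have a global minimizer $w^*$ with $\norm{w^*}\leq1/2$. We write $F^*=\min_{\reals^d}F$. A query at a point $w_t$ of the unit ball returns $v_t=F(w_t)+\xi_t$. The noise terms are independent standard Gaussians in our lower bounds. Our upper bounds only need them to be independent, with $\E e^{s\xi_t}\leq e^{s^2/2}$ for all $s\in\reals$.

An \emph{$R$-round strategy} submits a list of queries in each of $R$ rounds, and receives the answers at the end of that round. Both the points and the length of the list may depend on earlier answers and on internal randomness. At most $T$ queries are made in total. In the derivative-free setting, the strategy then returns a point $\bar w$. In the bandit setting, it makes exactly $T$ queries and pays for each. Taking infima over $R$-round strategies, we define
\[
\Err_\lambda(R)=\inf\sup_{F\in\Qcal_\lambda}\E[F(\bar w)-F^*],\qquad
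\Reg(R)=\inf\sup_{F\in\Qcal_0}\E\Big[\frac1T\sum_{t=1}^TF(w_t)-F^*\Big].
\]
The bounds are stated in terms of
\[
\eseq=\min\Big\{\sqrt{\frac{d^2}{T}},\frac{d^2}{\lambda T}\Big\},\qquad
\delta=\min\Big\{1,\sqrt{\frac{d^3}{T}}\Big\},\qquad
\dl=\min\Big\{1,\sqrt{\frac{d^3}{T\log d}}\Big\}.
\]
As we shall see, $\eseq$ is the error attainable with unlimited rounds, and $\delta$ is the accuracy, in spectral norm, to which one round can estimate $A$.

\section{Optimization Error}\label{sec:error}

\subsection{Upper Bounds}

We start with the algorithms, since they explain the form of the lower bound.

\begin{theorem}\label{thm:up}
For all $\lambda\in[0,1]$ and $R\geq1$,
\[
\Err_\lambda(R)\leq C\left[\eseq+\Big(\lambda+\frac{\delta}{R^2}\Big)\Big(1+c\sqrt{\lambda/\delta}\Big)^{-4R}\right].
\]
In particular, $\Err_0(R)\leq C(\sqrt{d^2/T}+\delta/R^2)$.
\end{theorem}

The ingredients are familiar. As in \cite{Sh13}, gradients of a quadratic can be estimated without bias from distant queries. As in \cite{Yu23}, we first estimate the Hessian. We then use the estimate as a preconditioner, as is done in distributed optimization \cite{SSZ14,ZX15}.

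Call $(S,H)$ a \emph{frame} if $H\succeq I$ and $S$ is a nonempty compact convex subset of $\{\norm{x}\leq1/2\}$, whose diameter in $\norm{\cdot}_H$ is at most $2$. The frame is \emph{valid at level $\Delta$} if $w^*\in S$ and $A\preceq\Delta H$. The \emph{initial frame} $(\{\norm{x}\leq1/2\},I)$ is valid at level $1$. A point is \emph{near} a frame if its $H$-distance from $S$ is at most $1/2$. Such a point $w$ lies in the unit ball, and if the frame is valid at level $\Delta$, then
\begin{equation}\label{eq:near}
F(w)-F^*\leq\tfrac12\Delta(5/2)^2\leq4\Delta.
\end{equation}
We use two subroutines, which are analyzed in the appendix.

\begin{lemma}[Refinement]\label{lem:refine}
Let $(S,H)$ be a frame, $n\geq d^3$, and $\gamma=C_0\sqrt{d^3/n}$, for a suitable absolute constant $C_0\geq1$. One round of at most $n$ queries near the frame yields a quadratic $\hat F$, with Hessian $\hat A$, such that
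\[
X=\max\Big\{\norm{H^{-1/2}(\hat A-A)H^{-1/2}},\ \sup_{x\in S}\norm{\nabla\hat F(x)-\nabla F(x)}_{H^{-1}}\Big\}
\]
satisfies $\Pr(X>\gamma)\leq e^{-d}$ and $\E X^p\leq\gamma^p$ for $1\leq p\leq d$. If $w^*\in S$ and $X\leq\gamma$, then
\[
S'=\{x\in S:\norm{\nabla\hat F(x)}_{H^{-1}}\leq\gamma\},\qquad H'=I+\frac{\hat A+\gamma H}{3\gamma}
\]
form a frame which is valid at level $3\gamma$.
\end{lemma}

\begin{lemma}[Acceleration]\label{lem:accel}
Given a frame $(S,H)$, a point $x_0\in S$, and parameters $\Delta$, $N\geq1$, $n\geq2dN$ and $\tau\geq2\Delta/N^2$, one can compute a point $x\in S$ using $N$ rounds and at most $n$ queries near the frame. If the frame is valid at level $\Delta$, then for an absolute constant $C_1$,
\[
\E[F(x)-F^*]\leq C_1\Big(\tau\norm{x_0-w^*}_H^2+\frac{d^2}{\tau n}\Big).
\]
\end{lemma}

Algorithm~\ref{alg:convex} combines them for $\lambda=0$. For $\lambda>0$ we restart the accelerated method, or replace it by Newton steps. The proof of Theorem~\ref{thm:up} is in Appendix~\ref{app:up}.

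\begin{algorithm}[h]
\caption{$R$-round minimization of a convex quadratic}\label{alg:convex}
\begin{algorithmic}
\STATE Let $n=\lfloor T/2\rfloor$, $\gamma=C_0\sqrt{d^3/n}$, $\Delta=\min\{1,3\gamma\}$ and $N=\min\{R-1,\lceil d^{1/4}\rceil\}$.
\STATE Start from the initial frame. If $3\gamma<1$, refine it using $n$ queries.
\STATE If the result is not a frame, return a minimizer of $\norm{\nabla\hat F(x)}$ over $\norm{x}\leq1/2$.
\STATE Pick any $x_0$ in the current set $S$. If $N=0$, return $x_0$.
\STATE Return the point given by Lemma~\ref{lem:accel}, with $\tau=\max\{2\Delta/N^2,d/\sqrt n\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds}

After its first round, Algorithm~\ref{alg:convex} spends each round on a single gradient. One might hope to do better by probing many directions at once, or by adaptively improving the Hessian estimate. Our main result is that essentially nothing can be gained.

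\begin{theorem}\label{thm:low}
Let $0\leq\lambda\leq2^{-9}$, and suppose that $R\geq2$ or $\lambda^2T\leq d^7$. Then
\[
\Err_\lambda(R)\geq c\left[\eseq+\Big(\lambda+\frac{\dl}{R^2}\Big)\Big(1+C\sqrt{\lambda/\dl}\Big)^{-4R}\right].
\]
In particular, $\Err_0(R)\geq c(\sqrt{d^2/T}+\dl/R^2)$ for all $R\geq1$.
\end{theorem}

\begin{corollary}\label{cor:rounds}
Let $T\geq d^3$, $\lambda\leq2^{-9}$ and $R^*=\min\{d,d^3/(\lambda^2T)\}^{1/4}$. Error $\Ocal(\eseq)$ on $\Qcal_\lambda$ requires $\Omega(R^*/\log^{1/4}d)$ rounds. It is attainable with $\Ocal((1+R^*)\log d)$ rounds, and with $\lceil d^{1/4}\rceil$ rounds if $\lambda\leq\sqrt{d^2/T}$.
\end{corollary}

The quantity $\sqrt{\delta/\lambda}$ also governs the communication lower bound of Arjevani and Shamir \cite{AS15}, for machines whose Hessians differ by $\delta$. That bound restricts the form of the algorithm's updates, whereas ours must cover arbitrary inference from noisy data.

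We will draw $A$ from a Wishart distribution, following \cite{Br20,Do26}. The usual analysis relies on the fact that after a few matrix-vector products, a Schur complement of $A$ is again Wishart. This fails here, because a single round says something about every entry of $A$. Instead, we keep track of the directions which have been measured heavily, and credit the strategy with exact minimization over their span. We then show, by integrating by parts under the posterior, that enlarging this span in \emph{any} data-dependent way makes limited progress.

\paragraph{The distribution.}
Fix an integer $\zeta\geq d^{2/3}$, let $m=d+1+2\zeta$, and fix $\beta\geq2m$. Note that $m\leq4\max\{d,\zeta\}$. Define
\begin{equation}\label{eq:params}
\mu=\frac{\zeta^2}{8m\beta},\qquad\psi=\frac\mu8,\qquad\rho=\frac{d}{d+4\zeta},\qquad\theta=\frac{\beta^2}{5\log d}.
\end{equation}
Let $A=G^\top G/(2\beta)$, where $G$ is an $m\times d$ standard Gaussian matrix. Its density on the positive definite cone is proportional to $\det(A)^\zeta e^{-\beta\tr A}$ \cite[Theorem 3.2.1]{Mu82}. Independently, let $b$ be uniform on the sphere $\norm{b}^2=\psi\zeta/\beta$. We take $F(w)=\frac12w^\top Aw-b^\top w$.

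\begin{lemma}\label{lem:prior}
We have $\E[b^\top A^{-1}b]=\psi$, and
\[
\E(b^\top A^{-1}b)^2\leq2\psi^2,\qquad\E\norm{A}^2\leq(md/\beta)^2,\qquad\E\norm{A^{-1}}^2\leq2(d\beta/\zeta)^2.
\]
The event $\Gcal=\{F\in\Qcal_\mu\}$ has probability at least $1-3\exp(-d^{1/3}/32)$.
\end{lemma}

\paragraph{The key identity.}
For a subspace $V$ with orthonormal basis matrix $U$, let $K_V=U(U^\top AU)^{-1}U^\top$. We have $0\preceq K_V\preceq A^{-1}$, and $K_VAx=x$ for $x\in V$. For a vector $a$, the minimizer of $\frac12x^\top Ax-a^\top x$ over $V$ is $x_V=K_Va$. Define
\[
g_V=a-Ax_V\in V^\perp,\qquad e_V(a)=a^\top(A^{-1}-K_V)a=g_V^\top A^{-1}g_V.
\]
Thus $g_V$ is the residual at $x_V$, and $e_V(a)$ is twice its optimization error.

The next lemma is an identity of Stein--Haff type \cite{Ha79}. What makes it useful is the choice of vector field, whose divergence is exactly proportional to the progress made between two subspaces.

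\begin{lemma}\label{lem:identity}
Let $q$ be a nonnegative polynomial on symmetric matrices. Let $A\succ0$ have density $p(A)\propto\det(A)^\zeta e^{-\beta\tr A-q(A)}$, and put $M=\beta I+\nabla q(A)$. For any fixed vector $a$ and fixed subspaces $V\subseteq V'$,
\begin{equation}\label{eq:identity}
\E\big[(g_V-g_{V'})^\top M(g_V-g_{V'})\big]=(\zeta+d-\dim V')\,\E[e_V(a)-e_{V'}(a)].
\end{equation}
In particular, taking $V'=\reals^d$,
\begin{equation}\label{eq:identity2}
\E[g_V^\top Mg_V]=\zeta\,\E[e_V(a)].
\end{equation}
\end{lemma}

\begin{proof}
We work in the space of symmetric matrices with the Frobenius inner product. Let $h=g_V-g_{V'}=A(x_{V'}-x_V)$, and consider the vector field $A\mapsto hh^\top$. Since $K_{V'}AK_V=K_V$,
\begin{equation}\label{eq:orth}
h^\top x_V=0,\qquad h^\top x_{V'}=h^\top A^{-1}h=e_V(a)-e_{V'}(a).
\end{equation}
The derivative of $K_V$ in a direction $Y$ is $-K_VYK_V$. Writing $B_V=I-AK_V$, the derivative of $h$ is therefore $B_{V'}Yx_{V'}-B_VYx_V$. When $Y$ runs over an orthonormal basis of the symmetric matrices, $\sum_YYBY=\frac12(B^\top+\tr(B)I)$ for every matrix $B$. Also, $B_V^\top x_V=0$ and $\tr B_V=d-\dim V$, and similarly for $V'$. Hence
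\begin{align*}
\operatorname{div}(hh^\top)&=2\sum_Yh^\top Y\big(B_{V'}Yx_{V'}-B_VYx_V\big)\\
&=(d-\dim V')\,h^\top x_{V'}-(d-\dim V)\,h^\top x_V.
\end{align*}
Since $\nabla\log p=\zeta A^{-1}-M$, Eq.~\eqref{eq:orth} gives
\[
\operatorname{div}(p\,hh^\top)=p\cdot\Big[(\zeta+d-\dim V')\big(e_V(a)-e_{V'}(a)\big)-h^\top Mh\Big].
\]
It remains to check that the left side integrates to zero. As $\norm{K_V},\norm{K_{V'}}\leq\norm{A^{-1}}$, the field $p\,hh^\top$ and its first derivatives are bounded by a polynomial in $\norm{A}$ times $(1+\norm{A^{-1}})^3\det(A)^\zeta e^{-\beta\tr A}$. We have $\det A\leq\norm{A}^{d-1}/\norm{A^{-1}}$ and $\zeta\geq5$. So the field, extended by zero outside the cone, is continuously differentiable everywhere, and it decays exponentially together with its derivatives. The divergence theorem completes the proof.
\end{proof}

Both residuals lie in $V^\perp$. If $M$ is positive semidefinite on that space, the triangle inequality bounds the left side of \eqref{eq:identity} by quantities of the form \eqref{eq:identity2}. The coefficient in \eqref{eq:identity} is of order $d+\zeta$, while in \eqref{eq:identity2} it is only $\zeta$. So when $\zeta\ll d$, only a fraction $\Ocal(\zeta/d)$ of the error can be removed. The following lemma makes this precise.

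\begin{lemma}\label{lem:step}
In the setting of Lemma~\ref{lem:identity}, suppose $\dim V'\leq d/2$. Let $P$ be the orthogonal projection on $V^\perp$, and let $Z=(\norm{P\nabla q(A)P}-\beta)_+$. Then
\[
\E[e_{V'}(a)]\geq\rho^2\,\E[e_V(a)]-\frac{12}{m}\,\E\big[Z\norm{A}\,a^\top A^{-1}a\big].
\]
\end{lemma}

\begin{proof}
Write $g=g_V$, $g'=g_{V'}$, $e=\E e_V(a)$, $e'=\E e_{V'}(a)$ and $Q(x)=x^\top Mx$. Let $n=d-\dim V'$ and $s=n/(n+2\zeta)\in[\rho,1]$. On $V^\perp$ we have $Q(x)\geq-Z\norm{x}^2$. Moreover, $\norm{g}^2$ and $\norm{g'}^2$ are at most $\norm{A}\,a^\top A^{-1}a$. Therefore
\[
(1+s)Q(g)+(1+s^{-1})Q(g')-Q(g-g')=s^{-1}Q(sg+g')\geq-4s^{-1}Z\norm{A}\,a^\top A^{-1}a.
\]
By Lemma~\ref{lem:identity}, the expectation of the left side is
\[
\zeta(1+s)e+\zeta(1+s^{-1})e'-(\zeta+n)(e-e')=(n+\zeta)(s^{-1}e'-se).
\]
Multiply by $s/(n+\zeta)$, and use $m\leq3(n+\zeta)$.
\end{proof}

\paragraph{Heavily measured directions.}
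Fix a deterministic strategy, and let $I_r$ index its queries in round $r$. Define
\[
D_r=\sum_{t\in I_1\cup\dots\cup I_r}w_tw_t^\top,\qquad\Xi_r=\sum_{t\in I_1\cup\dots\cup I_r}\xi_tw_tw_t^\top.
\]
Let $V_0=\{0\}$, and let $P_r$ denote the orthogonal projection on $V_r^\perp$. We obtain $V_r$ by adding to $V_{r-1}$ all eigenvectors of $P_{r-1}D_rP_{r-1}$ with eigenvalue above $\theta$. Note that $V_r$ is determined by the answers of the first $r-1$ rounds. By construction, $P_rD_rP_r\preceq\theta I$, and
\[
\tr(P_rD_r)+\theta(\dim V_r-\dim V_{r-1})\leq\tr(P_{r-1}D_{r-1})+\sum_{t\in I_r}\norm{P_{r-1}w_t}^2.
\]
Summing over the rounds,
\begin{equation}\label{eq:dim}
\theta\dim V_r\leq\sum_{j\leq r}\sum_{t\in I_j}\norm{P_{j-1}w_t}^2\leq T.
\end{equation}
We call the strategy \emph{light} if $\dim V_R\leq d/4$ for every sequence of answers.

Conditioned on $b$ and on the answers of the first $r$ rounds, $A$ has a density of the form required by Lemma~\ref{lem:identity}, with
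\begin{equation}\label{eq:posterior}
q(A)=\frac12\sum_{t\in I_1\cup\dots\cup I_r}\Big(v_t-\tfrac12w_t^\top Aw_t+b^\top w_t\Big)^2,\qquad\nabla q(A)=-\tfrac12\Xi_r.
\end{equation}
So the data affect Lemma~\ref{lem:step} only through the noise matrix $\Xi_r$. The next lemma, proved in the appendix, says that this matrix is small on $V_r^\perp$.

\begin{lemma}\label{lem:noise}
For a light strategy and $0\leq r\leq R$, the variable $Z_r=(\frac12\norm{P_r\Xi_rP_r}-\beta)_+$ satisfies $\E[Z_r\mid A,b]\leq\beta d^{-9}$.
\end{lemma}

\begin{proposition}\label{prop:light}
Every light deterministic $R$-round strategy satisfies
\[
\E\big[(F(\bar w)-F^*)\mathbf 1_{\Gcal}\big]\geq\Big(\frac38\rho^{2R}-d^{-6}\Big)\psi.
\]
\end{proposition}

\begin{proof}
Let $V_{R+1}=V_R+\operatorname{span}(\bar w)$, whose dimension is at most $d/2$. Then $F(\bar w)-F^*\geq\frac12e_{V_{R+1}}(b)$. Write $\bar e_r=\E[e_{V_r}(b)]$.

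The subspace $V_1$ is not random, and $\tr K_{V_1}\leq\tr((I-P_1)A^{-1})$. By the rotational invariance of $A$ and of $b$, we get $\E[b^\top K_{V_1}b]\leq\psi\dim V_1/d$. Hence $\bar e_1\geq\frac34\psi$.

For $1\leq r\leq R$, condition on $b$ and on the answers of the first $r$ rounds. This fixes both $V_r$ and $V_{r+1}$. Apply Lemma~\ref{lem:step} to the posterior \eqref{eq:posterior} with $a=b$, and take expectations. By Lemmas~\ref{lem:prior} and~\ref{lem:noise} and the Cauchy--Schwarz inequality,
\[
\bar e_{r+1}\geq\rho^2\bar e_r-\frac{12}{m}\cdot\beta d^{-9}\cdot\frac{md}{\beta}\cdot\sqrt2\,\psi\geq\rho^2\bar e_r-d^{-7}\psi.
\]
Since $1/(1-\rho^2)\leq d$, iterating gives $\bar e_{R+1}\geq(\frac34\rho^{2R}-d^{-6})\psi$. Finally, $e_{V_{R+1}}(b)\leq b^\top A^{-1}b$, so the complement of $\Gcal$ contributes at most $\psi\sqrt{2\Pr(\Gcal^c)}\leq d^{-6}\psi$ to $\bar e_{R+1}$.
\end{proof}

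\begin{proof}[Proof of Theorem~\ref{thm:low}]
The bound $\Err_\lambda(R)\geq\eseq/64$ is a rescaling of the lower bound of \cite{Sh13}, and we recall the argument in Appendix~\ref{app:floor}. For the other term, define
\[
y=\max\Big\{\frac{512\lambda}{\dl},\frac1{R^2}\Big\},\qquad\mu_0=\frac{y\dl}{512}\geq\lambda,\qquad\omega=(1+4\sqrt y)^{-4R}.
\]
We have $\mu_0\geq c(\lambda+\dl/R^2)$ and $\omega\geq e^{-16}(1+91\sqrt{\lambda/\dl})^{-4R}$. So it suffices to show that $\Err_\lambda(R)\geq c\mu_0\omega$.

We first dispose of two cases in which $\mu_0\omega\leq\eseq$. If $\mu_0\leq\sqrt{d^2/T}$, then $\eseq=\sqrt{d^2/T}\geq\mu_0$. Suppose next that $\mu_0>\sqrt{d^2/T}$ and $\omega<d^{-5}$. Then $y\neq R^{-2}$, so $\mu_0=\lambda$, and we must check that $\omega\leq d^2/(\lambda^2T)$. This is immediate if $\lambda^2T\leq d^7$. Otherwise $R\geq2$, and $\omega\leq y^{-4}\leq(d^3/(\lambda^2T))^2\leq d^2/(\lambda^2T)$.

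We may now assume that $\omega\geq d^{-5}$ and $\mu_0>\sqrt{d^2/T}$. The latter implies $y\geq d^{-1/2}$. Choose
\[
\beta=16d/\dl,\qquad\zeta=\big\lceil d\max\{\sqrt y,y\}\big\rceil\geq d^{2/3}.
\]
Since $y\dl\leq1$ and $\dl\leq1$, we have $\max\{d,\zeta\}\leq2d/\dl$, and so $\beta\geq2m$. Moreover,
\[
\mu\geq\frac{\min\{\zeta^2/d,\zeta\}}{32\beta}\geq\frac{dy}{32\beta}=\mu_0,\qquad
\rho^{-1}\leq1+8\max\{\sqrt y,y\}\leq(1+4\sqrt y)^2.
\]
Thus $F\in\Qcal_\lambda$ on $\Gcal$, and $\rho^{2R}\geq\omega$. Also $\theta d/4=64d^3/(5\dl^2\log d)\geq T$, so by \eqref{eq:dim}, every deterministic strategy is light. Proposition~\ref{prop:light} gives
\[
\E[(F(\bar w)-F^*)\mathbf 1_\Gcal]\geq\omega\psi/4\geq\mu_0\omega/32.
\]
The same holds for a randomized strategy, by averaging over its random seed. Hence some $F\in\Qcal_\lambda$ has at least this expected error.
\end{proof}

\section{Average Regret}\label{sec:regret}

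Returning the average of the queries turns a bandit strategy into a derivative-free one with the same number of rounds. Therefore $\Reg(R)\geq\Err_0(R)$. The next theorem shows that the regret is in fact larger, by a factor of about $R$.

\begin{theorem}\label{thm:regret}
Let $T\geq d^4$ and $1\leq R\leq d^{1/4}$. Then
\[
\Reg(R)\geq\frac cR\sqrt{\frac{d^3}{T\log d}}.
\]
If in addition $T\leq e^d$ and $R\geq2\log_2\log_2T+5$, then $\Reg(R)\leq\frac CR\sqrt{d^3/T}$.
\end{theorem}

Comparing the lower bound with the upper bound at $R=\lfloor d^{1/4}\rfloor$, we see that for $d^4\leq T\leq e^d$, coming within a constant factor of the best sequential regret requires $\Omega(d^{1/4}/\sqrt{\log d})$ rounds.

The upper bound is proved in Appendix~\ref{app:regup}. For the lower bound we borrow an idea from \cite{Sh13}: small regret forces the queries to be short, and short queries carry little information. This is not literally true here, because $A$ has nearly flat directions along which long queries are cheap. However, the key identity shows that the strategy cannot locate such directions outside $V_r$.

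\begin{lemma}\label{lem:short}
Fix a light strategy and $0\leq r<R$. Let $\E_r$ denote expectation given $b$ and the answers of the first $r$ rounds. There is a random variable $\eta_r\geq0$, with $\E\eta_r\leq d^{-6}$, such that every $w$ in the unit ball satisfies
\[
\norm{P_rw}^2\leq\frac{16\beta}{d}\,\E_r[w^\top Aw]+\eta_r.
\]
\end{lemma}

\begin{proof}
Let $u=P_rw$, $V=V_r$, $V'=V+\operatorname{span}(w)$ and $\kappa=\norm{A}\norm{A^{-1}}\geq1$. We apply the previous lemmas with $a=u$. Since $K_Vu=0$, we have $g_V=u$ and $e_V(u)-e_{V'}(u)=u^\top K_{V'}u$. By \eqref{eq:identity2}, $\zeta\,\E_re_V(u)\leq(2\beta+\E_rZ_r)\norm{u}^2$. Lemma~\ref{lem:step} and the bound $1-\rho^2\leq8\zeta/d$ then give
\[
\E_r[u^\top K_{V'}u]\leq(1-\rho^2)\E_re_V(u)+\frac{12}{m}\E_r[Z_r\kappa]\leq\frac{16\beta}{d}\norm{u}^2+\frac{20}{d}\E_r[Z_r\kappa].
\]
On the other hand, $w\in V'$, so
\[
2\norm{u}^2=2u^\top w=2(K_{V'}u)^\top Aw\leq\frac{d}{16\beta}\,u^\top K_{V'}u+\frac{16\beta}{d}\,w^\top Aw.
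\]
Combining the two proves the inequality, with $\eta_r=2\E_r[Z_r\kappa]/\beta$. By Lemmas~\ref{lem:prior} and~\ref{lem:noise}, $\E\eta_r\leq2\sqrt2\,d^{-7}m/\zeta\leq d^{-6}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
Let $c_1=e^{-16}/16$, and let $L$ be a large absolute constant. We use the distribution of Section~\ref{sec:error} with
\[
\zeta=\lceil d/R\rceil,\qquad\beta=\frac LR\sqrt{\frac{T\log d}{d}}.
\]
Then $\zeta\geq d^{2/3}$, $m\leq4d$, $\beta\geq2m$ and $\rho^{2R}\geq(1+8/R)^{-2R}\geq e^{-16}$. Also,
\[
\frac{d}{256R^2\beta}\leq\psi\leq\frac{d}{16R^2\beta}.
\]
It therefore suffices to show that $\Reg(R)\geq c_1\psi$.

Suppose some strategy has average regret at most $c_1\psi$ on all of $\Qcal_0$. On the unit ball, $F(w)-F^*\leq\norm{A}+b^\top A^{-1}b$. By Lemma~\ref{lem:prior}, the complement of $\Gcal$ thus contributes at most $\mathrm{poly}(d)\exp(-d^{1/3}/64)\psi\leq c_1\psi$ to the average regret under our distribution. Fixing the random seed, we obtain a deterministic strategy whose average regret under this distribution is at most $2c_1\psi$. Since $w^\top Aw\leq4(F(w)-F^*)+2b^\top A^{-1}b$, its queries satisfy
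\begin{equation}\label{eq:energy}
\E\sum_{t=1}^Tw_t^\top Aw_t\leq3T\psi.
\end{equation}

We now build a light strategy which imitates this one. Before each round $r$, it computes the subspace $V_r$ which the proposed queries would produce. If $\dim V_r>d/4$, it halts without making them, and returns $0$. If it never halts, it returns the average of all the queries.

Let $\Gamma$ be the sum of $\norm{P_{r-1}w_t}^2$ over all proposed queries, including those of the round which causes the halt. Here $r$ denotes the round of $w_t$. These are all queries of the original strategy, and those of round $r$ are determined by the first $r-1$ rounds of the light strategy. By Lemma~\ref{lem:short} and \eqref{eq:energy},
\[
\E\Gamma\leq\frac{16\beta}{d}\cdot3T\psi+RTd^{-6}\leq\frac{4T}{R^2}.
\]
By \eqref{eq:dim}, halting implies $\Gamma>\theta d/4$. By Markov's inequality, this has probability at most $16T/(R^2\theta d)=80/L^2$.

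If the light strategy does not halt, then by convexity its error is at most the average regret of the original strategy. If it halts, its error is $\frac12b^\top A^{-1}b$. So its expected error is at most $(2c_1+\sqrt{40}/L)\psi$, which is below $3c_1\psi$ for large $L$. But Proposition~\ref{prop:light} shows that it is at least $e^{-16}\psi/4=4c_1\psi$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the optimal rates for noisy quadratic optimization cannot in general be attained in few rounds. For convex quadratics, about $d^{1/4}$ rounds are needed, and a larger query budget does not lower this number. Below that threshold, the error decays as $1/R^2$ and the regret as $1/R$. This is consistent with the three-round result of \cite{Yu23}, which fixes the Hessian and lets $T$ grow. Our bounds show how large $T$ must be before a constant number of rounds can suffice: at least of order $d^3/\lambda^2$, up to a logarithmic factor.

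Several questions remain. The factor $\log d$ enters only through Lemma~\ref{lem:noise}, and we expect that it can be removed. We have not determined the regret for $R$ below $\log\log T$. We have also considered only the Euclidean ball. Acceleration is unavailable in some other geometries, and it would be interesting to know whether there are domains on which quadratics need substantially more than $d^{1/4}$ rounds.

\begin{thebibliography}{99}\small
\bibitem{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. \emph{NIPS}, 2015.
\bibitem{BS18} E.~Balkanski and Y.~Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.
\bibitem{BW51} G.~Box and K.~Wilson. On the experimental attainment of optimum conditions. \emph{J. Royal Statistical Society B}, 1951.
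\bibitem{Br20} M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DEM26} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DG20} J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 2020.
\bibitem{Do26} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{Gao19} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem{GL12} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework. \emph{SIAM J. Optimization}, 2012.
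\bibitem{Ha79} L.~Haff. An identity for the Wishart distribution with applications. \emph{J. Multivariate Analysis}, 1979.
\bibitem{KW23} P.~Kacham and D.~Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.
\bibitem{Lo26} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
\bibitem{Mu82} R.~Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Ne94} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem{No26} K.~Novoselov, Y.~Dorn, D.~Dvinskikh and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem{Pe16} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
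\bibitem{RH26} N.~Rajaraman and Y.~Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{RYZ21} Y.~Ruan, J.~Yang and Y.~Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem{Sh13} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013. arXiv:1209.2388.
\bibitem{SSZ14} O.~Shamir, N.~Srebro and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem{Tr12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{Ve18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Yu23} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei and J.~Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. \emph{NeurIPS}, 2023.
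\bibitem{ZX15} Y.~Zhang and L.~Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. \emph{ICML}, 2015.
\end{thebibliography}

\appendix

\section{Additional Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:refine} and \ref{lem:accel}}

Let $z_1,\ldots,z_d$ be the columns of $H^{-1/2}$. For $x\in S$,
\begin{align}
z_i^\top\nabla F(x)&=F(x+z_i/2)-F(x-z_i/2),\label{eq:grad}\\
z_i^\top Az_j&=4\sum_{s,s'\in\{-1,1\}}ss'\,F\big(x+(sz_i+s'z_j)/4\big).\label{eq:hess}
\end{align}
All these points are near the frame. Given $n\geq2d$, query each point of \eqref{eq:grad} $\lfloor n/(2d)\rfloor$ times and average. This gives an unbiased gradient estimate $g$ with
\begin{equation}\label{eq:var}
\E\norm{g-\nabla F(x)}_{H^{-1}}^2\leq8d^2/n.
\end{equation}

For Lemma~\ref{lem:refine}, fix $x_0\in S$. Spend half of the queries on \eqref{eq:grad} and half on \eqref{eq:hess}, for $i\leq j$, and let $\hat F$ have the resulting gradient and Hessian at $x_0$. The errors of the individual estimates are independent, centered and sub-Gaussian, with parameter $\sigma\leq Cd/\sqrt n$. A symmetric $d\times d$ matrix with such entries has norm at most $C\sigma(\sqrt d+t)$ with probability at least $1-4e^{-t^2}$, and so does a vector \cite[Theorem 4.4.5 and Corollary 4.4.8]{Ve18}. Since $S$ has $H$-diameter at most $2$, we get $\Pr(X>C\sigma(\sqrt d+t))\leq8e^{-t^2}$. This implies the stated tail and moment bounds when $C_0$ is large enough.

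Suppose $X\leq\gamma$ and $w^*\in S$. Then $w^*\in S'$, because $\nabla F(w^*)=0$. Also $0\preceq A\preceq\hat A+\gamma H$, so $H'\succeq I$ and $A\preceq3\gamma H'$. For $x,x'\in S'$,
\[
(x-x')^\top\hat A(x-x')=\inner{\nabla\hat F(x)-\nabla\hat F(x'),x-x'}\leq4\gamma.
\]
Hence $\norm{x-x'}_{H'}^2\leq1+(4\gamma+4\gamma)/(3\gamma)\leq4$, as required.

For Lemma~\ref{lem:accel}, we use the following guarantee for the accelerated stochastic gradient method AC-SA \cite{GL12}. Let $f$ be convex and $\Delta$-smooth in a Euclidean norm, with minimizer $x^*$ over a closed convex set $S$. Suppose unbiased gradient estimates with variance at most $\sigma^2$ are available. For any parameter $\Lambda\geq2\Delta$, the method starts at $x_0\in S$, requests $N$ gradient estimates at points of $S$, and returns $x\in S$ with
\[
\E f(x)-f(x^*)\leq C\big(\Lambda\norm{x_0-x^*}^2/N^2+\sigma^2N/\Lambda\big).
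\]
Apply this in the norm $\norm{\cdot}_H$, with one gradient estimate per round. By \eqref{eq:var} we may take $\sigma^2=Cd^2N/n$, and the lemma follows by choosing $\Lambda=\tau N^2$.

\subsection{Proof of Theorem \ref{thm:up}}\label{app:up}

Let $n,\gamma,\Delta$ be as in Algorithm~\ref{alg:convex}, so that $\Delta$ and $\delta$ agree up to constants.

\paragraph{Case 1: $\lambda<4\gamma$.}
We begin as in Algorithm~\ref{alg:convex}, and any later output lies in the current set $S$. First consider the event that a refinement is made and $X>\gamma$. The output either lies in $S'$ or minimizes $\norm{\nabla\hat F}$, so $\norm{\nabla F(\bar w)}\leq3X$. Its error is then at most $\min\{3X,9X^2/\lambda\}$. For $p=1,2$, the Cauchy--Schwarz inequality gives
\[
\E[X^p\mathbf 1_{X>\gamma}]\leq\gamma^pe^{-d/2}\leq C(d^2/T)^{p/2}.
\]
So this event contributes $\Ocal(\eseq)$, and we may assume that the current frame $(S,H)$ is valid at level $\Delta$.

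By \eqref{eq:near} if $R=1$, and by Lemma~\ref{lem:accel} otherwise, Algorithm~\ref{alg:convex} has expected error at most
\begin{equation}\label{eq:convexrate}
C\big(\sqrt{d^2/T}+\delta/R^2\big).
\end{equation}
Here we used $\delta/\sqrt d\leq\sqrt{d^2/T}$ to account for the cap on $N$. This settles the case $\lambda=0$.

For $\lambda>0$, let $\tau=\lambda/(24C_1)$ and $N_0=\lceil\sqrt{2\Delta/\tau}\rceil$. Since $\lambda\leq C\delta$, the number $N_0$ is of order $\sqrt{\delta/\lambda}$. If $R\leq N_0$, then the factor $(1+c\sqrt{\lambda/\delta})^{-4R}$ is bounded below, and \eqref{eq:convexrate} implies the theorem because $\sqrt{d^2/T}\leq\max\{\lambda,\eseq\}$. If $R>N_0$ and $\lambda\leq2\sqrt{d^2/T}$, then \eqref{eq:convexrate} is $\Ocal(\eseq)$. In the remaining case, let
\[
J=\min\big\{\lfloor(R-1)/N_0\rfloor,\ \lfloor\log_2(\lambda\sqrt T/d)\rfloor\big\}\geq1.
\]
Apply Lemma~\ref{lem:accel} $J$ times, each time starting from the previous output. The $j$th application uses $N_0$ rounds and $n_j=\lfloor2^{j-J}T/4\rfloor$ queries. This is allowed, since $\sum_jn_j\leq T/2$ and $n_1\geq\lfloor d\sqrt T/(2\lambda)\rfloor\geq2dN_0$.

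We claim that $A\succeq(\lambda/3)H$. This is clear for the initial frame. For the refined one, it follows from $3\gamma H\preceq A+5\gamma I\preceq(9\gamma/\lambda)A$. Consequently $\norm{x-w^*}_H^2\leq6(F(x)-F^*)/\lambda$, and the expected errors $\epsilon_j$ of the successive outputs satisfy
\[
\epsilon_1\leq\frac\lambda6+\frac{Cd^2}{\lambda n_1},\qquad\epsilon_j\leq\frac{\epsilon_{j-1}}4+\frac{Cd^2}{\lambda n_j}.
\]
Thus $\epsilon_J\leq\lambda4^{-J}+Cd^2/(\lambda T)$. If $J$ equals the second term in its definition, this is $\Ocal(\eseq)$. Otherwise $J\geq R/(4N_0)$, and $4^{-J}\leq\exp(-4cR\sqrt{\lambda/\delta})\leq(1+c\sqrt{\lambda/\delta})^{-4R}$.

\paragraph{Case 2: $\lambda\geq4\gamma$.}
In the first round, compute $\hat A$ by Lemma~\ref{lem:refine} for the initial frame. Let $\tilde A$ be obtained by raising to $\lambda$ all eigenvalues of $\hat A$ which are below $\lambda$. Then $\norm{\tilde A-A}\leq\lambda\chi$, where $\chi=2X/\lambda$, and $\E\chi^p\leq(2\gamma/\lambda)^p\leq2^{-p}$ for $1\leq p\leq d$.

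Let $J=\min\{R,\lceil\log_2d\rceil\}$ and $x_0=0$. In round $j=1,\ldots,J$, estimate $\nabla F(x_{j-1})$ by a vector $g_j$, using $n_j=\lfloor2^{j-J}T/4\rfloor\geq2d$ fresh queries. The first of these estimates shares its round with $\hat A$. Let $x_j$ be the projection of $x_{j-1}-\tilde A^{-1}g_j$ on $\{\norm{x}\leq1/2\}$, in the norm $\norm{\cdot}_{\tilde A}$. We have
\[
x_{j-1}-\tilde A^{-1}g_j-w^*=\tilde A^{-1}\big[(\tilde A-A)(x_{j-1}-w^*)-(g_j-\nabla F(x_{j-1}))\big].
\]
By \eqref{eq:var}, it follows that
\[
\E\big[\norm{x_j-w^*}_{\tilde A}^2\ \big|\ \hat F,x_{j-1}\big]\leq\chi^2\lambda\norm{x_{j-1}-w^*}^2+\frac{8d^2}{\lambda n_j}.
\]
Using $\lambda I\preceq\tilde A$ to iterate, and then $A\preceq(1+\chi)\tilde A$, we get
\[
\E[F(x_J)-F^*]\leq\E\Big[(1+\chi)\Big(\lambda\chi^{2J}+\sum_{j=1}^J\chi^{2(J-j)}\frac{8d^2}{\lambda n_j}\Big)\Big]\leq2\lambda\Big(\frac{2\gamma}{\lambda}\Big)^{2J}+\frac{Cd^2}{\lambda T}.
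\]
If $J<R$, the first term is at most $C\gamma^2/(\lambda d^2)=\Ocal(\eseq)$. If $J=R$, it has the required form, since $\lambda/(2\gamma)\geq2$ implies $(1+c\sqrt{\lambda/\delta})^2\leq\lambda/(2\gamma)$ for small enough $c$.

\subsection{Proof of Corollary \ref{cor:rounds}}

Let $\lambda'=\max\{\lambda,\sqrt{d^2/T}\}\geq\eseq$, so that $R^*=\sqrt{\delta/\lambda'}$ and $R^*/\log^{1/4}d=\sqrt{\dl/\lambda'}$. If $R\leq\sqrt{\dl/\lambda'}$, then $\lambda^2T\leq d^3$, and Theorem~\ref{thm:low} gives $\Err_\lambda(R)\geq c\dl/R^2$. This is $\Ocal(\lambda')$ only if $R=\Omega(\sqrt{\dl/\lambda'})$.

Conversely, consider the second term of Theorem~\ref{thm:up}. If $\lambda\leq\sqrt{d^2/T}$ and $R\geq d^{1/4}$, it is at most $2\eseq$. If $\lambda>\sqrt{d^2/T}$ and $R\geq C(1+R^*)\log d$, it is at most
\[
\frac{2\lambda}{d}\big(1+c\sqrt{\lambda/\delta}\big)^{-4}\leq\frac{C\delta^2}{\lambda d}=\frac{Cd^2}{\lambda T}.
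\]

\subsection{Proof of Lemma \ref{lem:prior}}

For a fixed unit vector $u$, the variable $u^\top A^{-1}u$ is distributed as $2\beta/\chi^2_{2\zeta+2}$ \cite[Theorem 3.2.12]{Mu82}. Its mean is $\beta/\zeta$, and its second moment is $\beta^2/(\zeta(\zeta-1))\leq2(\beta/\zeta)^2$. This gives the claims about $b^\top A^{-1}b$, and about $\norm{A^{-1}}\leq\tr A^{-1}$. The claim about $\norm{A}\leq\tr A$ follows from $2\beta\tr A\sim\chi^2_{md}$.

With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie in $[\sqrt m-\sqrt d-t,\sqrt m+\sqrt d+t]$ \cite[Theorem II.13]{DS01}. Take $t=(\sqrt m-\sqrt d)/2\geq\zeta/(2\sqrt m)$. Then $t^2/2\geq\zeta^2/(8m)\geq d^{1/3}/32$, and on this event $\mu I\preceq A\preceq(2m/\beta)I\preceq I$. Moreover, a Chernoff bound shows that $\chi^2_{2\zeta+2}\geq\zeta$ with probability at least $1-e^{-\zeta/8}$, in which case $b^\top A^{-1}b\leq2\psi$. When both events occur, $\norm{w^*}^2=b^\top A^{-2}b\leq2\psi/\mu=1/4$.

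\subsection{Proof of Lemma \ref{lem:noise}}

We use the following consequence of Lieb's theorem \cite[Corollary 3.3 and Lemma 4.3]{Tr12}. For fixed symmetric matrices $Y,B_1,\ldots,B_k$ and independent standard Gaussians $\xi_t$,
\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(Y+\sum_t\xi_tB_t\Big)\leq\tr\exp\Big(Y+\frac12\sum_tB_t^2\Big).
\end{equation}
Condition on $A$ and $b$ throughout. For a symmetric matrix $Y$, let $\Phi_r(Y)$ be the trace of the exponential of its compression to $V_r^\perp$. By eigenvalue interlacing, $\Phi_r(Y)\leq\Phi_{r-1}(Y)$.

Fix $s\in\reals$, and let $Y_r=s\Xi_r-\frac{s^2}2D_r$. Given the first $r-1$ rounds, the subspace $V_r$ and the vectors $u_t=P_rw_t$, $t\in I_r$, are fixed, and the noise of round $r$ is fresh. Apply \eqref{eq:lieb} on $V_r^\perp$ with $B_t=su_tu_t^\top$. Since $B_t^2\preceq s^2u_tu_t^\top$ and the trace exponential is monotone,
\[
\E[\Phi_r(Y_r)\mid\text{first $r-1$ rounds}]\leq\Phi_r(Y_{r-1})\leq\Phi_{r-1}(Y_{r-1}).
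\]
Hence $\E\Phi_r(Y_r)\leq d$. Using $P_rD_rP_r\preceq\theta I$ and both signs of $s$, we get, for $s>0$,
\[
\E\exp\big(s\norm{P_r\Xi_rP_r}\big)\leq2d\,e^{s^2\theta/2}.
\]
Finally, use $x_+\leq e^{sx}/s$ with $x=\norm{P_r\Xi_rP_r}-2\beta$ and $s=2\beta/\theta$. By \eqref{eq:params},
\[
\E Z_r\leq\frac{\theta d}{2\beta}\,e^{-2\beta^2/\theta}\leq\beta d^{-9}.
\]

\subsection{The Sequential Lower Bound}\label{app:floor}

This is the argument of \cite{Sh13}, rescaled to our class. Let $\nu=\max\{\lambda,\sqrt{d^2/T}\}\leq1$ and $\alpha^2=d/(8\nu^2T)$. Draw $x$ uniformly from $\{-\alpha,\alpha\}^d$, and let $F(w)=\nu(\frac12\norm{w}^2-x^\top w)$. Since $\norm{x}^2\leq1/8$, we have $F\in\Qcal_\lambda$.

The KL divergence between the laws of the transcript under $x$, and under $x$ with coordinate $i$ flipped, is $2\nu^2\alpha^2\,\E_x\sum_tw_{t,i}^2$. Its average over $i$ is at most $2\nu^2\alpha^2T/d=1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So the expected number of coordinates with $\bar w_ix_i\leq0$ is at least $d/4$. Each contributes at least $\nu\alpha^2/2$ to the error, and therefore
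\[
\E[F(\bar w)-F^*]\geq\frac{\nu\alpha^2d}{8}=\frac{d^2}{64\nu T}=\frac{\eseq}{64}.
\]

\end{document}
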